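# Generative Learning with Two Relevant Attributes is as Hard as Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative learner builds a scoring function for each class from that class's examples alone, and labels new items by comparing scores. The main theorem of Long and Servedio (COLT 2006) states that, if one-way functions exist, some efficiently learnable problem has no efficient generative learner.

We show that any generative learner for sources on $\{0,1\}^n$ whose noisy label depends on just two attributes can be turned into a density estimator for arbitrary distributions. A discriminative algorithm solves this problem efficiently from $O(\epsilon^{-2}\log n)$ examples, while every generative algorithm needs $\Omega(2^n/(n^4\epsilon^2))$ examples once $\epsilon\le c/n^2$. This bound is unconditional, and no problem exceeds it by more than a factor $O(n^4)$. For sources whose prefix probabilities are computed by small circuits, we replace one-way functions by an assumption that is necessary as well as sufficient.

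## 1 Introduction

When an item $x$ and its label $y$ come from a joint distribution $P$, the best prediction is the label that makes $P(x,y)$ largest. A *generative* learner imitates this rule. It builds one scoring function from the examples of each class, and predicts the class with the higher score. The scores may be estimates of $P(x,y)$, but only their order matters.

A *discriminative* learner examines both classes together and searches directly for a good classifier. Vapnik [15] recommends this course because it avoids the more general problem of density estimation. It is not obvious that a generative learner has to solve that problem either. If the best classifier is known to be very simple, one might hope for scores that ignore most of the distribution.

Our main result rules this out, even when the label depends on only two attributes. Any generative learner for that problem yields a density estimator for every distribution. We work in the model of Long and Servedio [12], which adapts one of Goldberg [6, 7], and we strengthen their separation in three ways.

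- With no assumptions, generative learners for the two-attribute problem need nearly as many examples as it takes to estimate the probability of every point of $\{0,1\}^n$.
- For *tractable* sources, whose prefix probabilities are computed by small circuits, polynomially many examples always suffice. A separation in running time exists if and only if tractable distributions are hard to learn. One-way functions imply this condition.
- If one-way functions exist, a second, noise-free problem forces efficient generative learners to have error $1/2-o(1)$. The bound stated in [12] is $1/6-o(1)$.

In outline, the main argument is this. Suppose that two classes have almost equal densities on the half of the cube where one attribute has a given value, and that one class vanishes on the other half. The learner must then order the two scores correctly on the shared half. So deleting or adding mass on the half that does not contain a test point cannot move that point's score by much. With at most $2n$ such changes we turn any distribution into a flat one with the same density at the test point. The score therefore reveals the density. The difficulty is that the learner need only be right on typical points, so the test point must remain typical throughout.

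**Related work.** The closest earlier result is in the journal successor of [12], by Long, Servedio and Simon [13]. It separates the two kinds of learning without cryptography, so removing the assumption is not in itself new. We know of no published bound exponential in the number of attributes, reduction from density estimation, or necessary and sufficient condition for a computational separation. We do not use the proof in [12]. Its last step (Section 5.4 there) gives the distinguisher a key that depends on the string which must stay hidden, and we do not see how to justify this.

Ng and Jordan [14] and Zheng et al. [18] compare particular generative and discriminative algorithms. Casacuberta et al. [1] relate agnostic learning to generative modeling in a different sense, that of fooling a class of tests. Efficient learning of distributions was formalized by Kearns et al. [10], who derived hardness from pseudorandom functions. Xiao [17] derived it from the hardness of PAC learning. Our two-attribute sources are noisy, so they do not address Goldberg's question about the noise-free PAC model.

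Section 2 defines the models and states the results. Section 3 gives the construction. Section 4 proves the upper bounds, Section 5 the reduction and its consequences, and Section 6 the noise-free result.

## 2 Definitions and main results

A *source* is a distribution $P$ on $\{0,1\}^n\times\{-1,1\}$. A *learning problem* $\mathcal P$ specifies a set $\mathcal P_n$ of sources for each $n$. We write $\Delta$ for total variation distance, and $x_{\le i}$ and $x_{>i}$ for the first $i$ bits of $x$ and the remaining bits.

### 2.1 Discriminative learning

The *excess error* of a classifier is its error under $P$ minus the smallest error of any classifier. In the Probably Approximately Bayes (PAB) model [5], the learner receives $m$ independent examples and must achieve excess error at most $\epsilon$ with probability $1-\delta$. It is *efficient* if learning and prediction take time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.

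We work with expected excess error, which gives the same notion of efficiency. A PAB learner run with both parameters equal to $\epsilon/2$ has expected excess error at most $\epsilon$. Conversely, expected excess error $\epsilon\delta$ gives the PAB guarantee by Markov's inequality.

### 2.2 Generative learning

Following [12], a generative algorithm $A$ is run twice, with independent coins, on filtered copies of one sample.

- The first run sees the items of the positive examples, with $\diamond$ in place of each negative example. It returns $h_+:\{0,1\}^n\to\mathbf R$.
- The second run sees the items of the negative examples, with $\diamond$ in place of each positive example. It returns $h_-$.

The prediction at $x$ is $\mathrm{sgn}(h_+(x)-h_-(x))$, and a tie counts as an error. An efficient algorithm returns circuits that compute rational scores.

### 2.3 Tractable distributions

Let $D[u]$ be the probability that a string drawn from $D$ begins with $u$. We call $D$ *$s$-tractable* if a circuit of size $s$ computes $D[u]$ from $u$, as an exact fraction. This is a non-uniform version of Levin's computable distributions [11]. A learning problem is *tractable* if its sources, written with the label first, are $s(n)$-tractable for some polynomial $s$. Each class then has an exact and efficiently computable probability model.

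We say that *tractable distributions are learnable* if some algorithm has the following behavior. Given $d$, $s$, $\alpha$ and draws from an $s$-tractable $T$ on $\{0,1\}^d$, it runs in time $\mathrm{poly}(d,s,1/\alpha)$ and returns a circuit computing a probability mass function $\widehat T$ with $\mathbf E\,\Delta(T,\widehat T)\le\alpha$.

### 2.4 Main results

For $n\ge2$, let $\mathcal J_n$ consist of the sources for which $\Pr[y=1\mid x]$ is, on the support, a function of at most two attributes of $x$. Let $\mathcal J^*_n$ consist of its $n^2$-tractable members. Below, $c>0$ is a sufficiently small absolute constant.

**Theorem 1.** *Let $0<\alpha\le1$. Suppose a generative algorithm uses $m$ examples and has expected excess error at most $c\alpha^2/d^4$ on every source in $\mathcal J_{d+1}$. Then, given $2m$ draws from any distribution $T$ on $\{0,1\}^d$, we can use $O(d^2/\alpha)$ runs of the algorithm to produce a distribution $\widehat T$ with $\mathbf E\,\Delta(T,\widehat T)\le\alpha$. Evaluating or sampling $\widehat T$ takes $O(d^2/\alpha)$ comparisons of scores. All other work is polynomial in $m$, $d$ and $1/\alpha$.*

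**Theorem 2.** *Let $n\ge2$ and $0<\epsilon\le c/n^2$. To achieve expected excess error $\epsilon$:*

1. *an efficient discriminative algorithm for $\mathcal J_n$ needs only $O(\epsilon^{-2}\log n)$ examples;*
2. *every generative algorithm for $\mathcal J_n$, whatever its running time, needs $\Omega(2^n/(n^4\epsilon^2))$ examples;*
3. *a generative algorithm for all sources on $\{0,1\}^n$ needs only $O(2^n/\epsilon^2)$ examples.*

Taking $\epsilon=c/n^2$ gives the conclusion of the main theorem of [12] unconditionally, with a lower bound of $\Omega(2^n)$.

**Theorem 3.** *Every tractable problem has a generative learner that uses polynomially many examples. Moreover, the following are equivalent:*

- (a) *$\mathcal J^*$ has an efficient generative learner;*
- (b) *tractable distributions are learnable;*
- (c) *every tractable problem has an efficient generative learner.*

*Thus some tractable problem separates efficient discriminative learning from efficient generative learning if and only if (b) fails, and in that case $\mathcal J^*$ does. Statement (b) fails if polynomial-size circuits cannot be efficiently learned from uniform random examples, and hence if one-way functions exist.*

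Hardness of learning circuits is a worst-case assumption that is not known to imply one-way functions; see [16] for obstacles to such an implication.

**Theorem 4.** *Suppose one-way functions exist, and fix an integer $C\ge1$. There is a tractable, noise-free, efficiently PAB learnable problem with the following property. For every $\mathrm{poly}(n)$-time generative algorithm and all large $n$, some source forces expected error at least $1/2-n^{-C}$.*

### 2.5 Separate algorithms and shared coins do not help

Our reduction and lower bounds remain true if different algorithms $A_+$ and $A_-$ process the two classes, even with shared random bits. We prove them in that generality.

## 3 The construction and the main idea

### 3.1 The construction

Put $d=n-1$. Identify $z\in\{0,1\}^d$ with the item $z0$, and let $\star$ be the item $0^d1$. A *measure* is a nonnegative function $\mu$ on $\{0,1\}^d$. Its total mass is $|\mu|$, and $\mu|_H$ is its restriction to $H$, without renormalization. A *half-cube* is a set $\{z:z_j=b\}$.

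If $|\mu|\le1/2$, let $\bar\mu$ be $\mu$ together with mass $1/2-|\mu|$ at $\star$. For two such measures, $P_{\mu,\nu}$ is the source with $P(\cdot,1)=\bar\mu$ and $P(\cdot,-1)=\bar\nu$. Its label is a fair coin.

Now fix any distribution $D$ on $\{0,1\}^d$. Draw $x$ from $D$ and, independently, a uniform *mask* $a\in\{0,1\}^d$. The *test point* is $t=x\oplus a$. Write $\pi_i=D[x_{\le i}]$. For $0\le\ell\le i\le d$, define

$$
\mu_{i,\ell}(z)=
\begin{cases}
D\big(x_{\le i},(z\oplus a)_{>i}\big)&\text{if } z_j=t_j \text{ for all } \ell<j\le i,\\
0&\text{otherwise.}
\end{cases}
$$

Under this measure the first $\ell$ bits are uniform, the next $i-\ell$ are fixed, and the rest follow a masked conditional distribution of $D$.

**Proposition 1.** *We have $|\mu_{i,\ell}|=2^\ell\pi_i$ and $\mu_{i,\ell}(t)=D(x)$. If $\ell<i$, then:*

1. *$\mu_{i,\ell}$ is the restriction of $\mu_{i-1,\ell}$ to $\{z_i=t_i\}$, and also the restriction of $\mu_{i,\ell+1}$ to $\{z_{\ell+1}=t_{\ell+1}\}$;*
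2. *the strings $x_{\le i}$ and $a_{>\ell}$ determine these three measures and two half-cubes, and given these strings, $t$ has distribution $\mu_{i,\ell}/|\mu_{i,\ell}|$.*

*Proof.* Everything but the last assertion follows directly from the definition. Given $x_{\le i}$ and $a_{>\ell}$, the string $a_{\le\ell}$ is uniform and independent of $x$. So $t_{\le\ell}$ is uniform and independent of $x_{>i}$. The bits $t_{\ell+1},\dots,t_i$ are fixed, and $(t\oplus a)_{>i}=x_{>i}$ has distribution $D(x_{\le i},\cdot)/\pi_i$. ∎

Let $\ell_i$ be the largest integer $\ell\le i$ with $2^\ell\pi_i\le2$. Then $0=\ell_0\le\ell_1\le\dots\le\ell_d$. The *walk* starts at $(0,0)$ and has $d$ phases. Phase $i$ is

$$
(i-1,\ell_{i-1})\to(i,\ell_{i-1})\to(i,\ell_{i-1}+1)\to\dots\to(i,\ell_i),
$$

which is a single step if $\ell_i=\ell_{i-1}$. Each step raises $i+\ell$ by one, and every measure on the walk has mass at most $2$.

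For $0<v\le2$, let $Q_v$ be the subcube $\{z:z_{>\ell}=t_{>\ell}\}$, where $\ell$ is the largest integer at most $d$ with $2^\ell v\le2$. The walk begins at the masked distribution $z\mapsto D(z\oplus a)$ and ends at the flat measure $D(x)\mathbf 1_{Q_{D(x)}}$.

### 3.2 The idea

We use a hybrid argument along the walk. Multiply its measures by slowly increasing constants. Any two neighbors, used as the two classes, form a source in $\mathcal J_n$, and the later one is slightly denser at $t$. By Proposition 1, $t$ is a typical point of the half-cube they share. So a good learner makes the score of $t$ rise at every step. With decreasing constants the score falls.

This traps the score of $t$ under the masked $D$ between its scores under flat measures of density just above and just below $D(x)$. The flat measures depend on $D$ only through that density, so they give a common scale for different distributions.

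The first step of each phase discards mass. The other steps restore it, so that mistakes stay costly for the learner. The mask keeps $t$ typical when a fixed bit is made uniform again.

## 4 Discriminative Algorithms and Density Estimators Succeed

There are at most $16\binom n2$ classifiers that depend on at most two attributes, and one of them is optimal for any given source in $\mathcal J_n$. Choose the one with the fewest training errors. By Hoeffding's inequality and a union bound, the expected excess error is $O(\sqrt{(\log n)/m})$. This proves part 1 of Theorem 2.

The next lemma is the usual plug-in bound, with a precaution against ties.

**Lemma 1.** *Suppose a procedure, given the filtered sample for either class $y$, returns $g_y$ with $\mathbf E\sum_x|g_y(x)-P(x,y)|\le\eta$. Then it yields a generative algorithm with expected excess error at most $5\eta$.*

*Proof.* Let $L=\lceil1/\eta\rceil$. Each run adds to its estimate the constant $\xi\eta2^{-n}/L$, with $\xi$ uniform in $\{1,\dots,L\}$. Each expected $\ell_1$ error is now at most $2\eta$. Any given item is tied with probability at most $\eta$, so ties cost at most $\eta$. At an untied item that receives the less likely label, the excess $|P(x,1)-P(x,-1)|$ is at most the sum of the two estimation errors at $x$. These items cost at most $4\eta$ in total. ∎

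Empirical frequencies give $\eta\le\sum_x\sqrt{P(x,y)/m}\le\sqrt{2^n/m}$. This proves part 3 of Theorem 2.

For a tractable source, each entry of a filtered sample has a tractable distribution: encode $x$ as $0x$ and $\diamond$ as $10^n$. So Lemma 1 shows that (b) implies (c) in Theorem 3. Also, there are only $2^{\mathrm{poly}(n)}$ candidates for this distribution. Among $M$ candidates that include the target, the minimum distance estimate has expected $\ell_1$ error $O(\sqrt{(\log M)/m})$ [4, Chapter 6]. This proves the first sentence of Theorem 3.

## 5 Generative Algorithms must Estimate Densities

Throughout this section, $(A_+,A_-)$ uses $m$ examples and has expected excess error at most $\epsilon$ on $\mathcal J_{d+1}$.

Choose once and for all the coins of both algorithms and uniform labels $y_1,\dots,y_m$. To *train on* a measure $\mu$ with $|\mu|\le1/2$, put independent draws from $2\bar\mu$ in the positions with $y_j=1$, put $\diamond$ elsewhere, and run $A_+$. Call the result $h_\mu$. Different trainings share the coins and labels but use fresh draws. Probabilities below include all these choices.

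### 5.1 One step

**Lemma 2.** *Let $\sigma$ be a measure, and let $H$ be a half-cube or the whole cube, with $\sigma(H)>0$. Let $p\ne q$ be positive, with $p|\sigma|\le1/2$ and $q\sigma(H)\le1/2$. Train on $p\sigma$ and on $q\sigma|_H$, and independently draw $t$ from $\sigma|_H/\sigma(H)$. Then*

$$
\Pr\Big[\mathrm{sgn}\big(h_{p\sigma}(t)-h_{q\sigma|_H}(t)\big)\ne\mathrm{sgn}(p-q)\Big]\le\frac{4\epsilon}{|p-q|\,\sigma(H)}.
$$

*Proof.* Let $\nu=\frac{p+q}2\sigma|_H$, which has mass at most $1/2$. Run $A_-$ with fresh draws from $2\bar\nu$ in the positions with $y_j=-1$ and $\diamond$ elsewhere, obtaining $g$. Then $(h_{p\sigma},g)$ is distributed as the learner's output on $P_{p\sigma,\nu}$. Likewise $(h_{q\sigma|_H},g)$ is distributed as its output on $P_{q\sigma|_H,\nu}$.

In both sources, $\Pr[y=1\mid\cdot]$ takes one value on $H$, one on the rest of $\{0,1\}^d$, and one at $\star$. It thus depends only on the last attribute and the attribute defining $H$. So both sources are in $\mathcal J_{d+1}$.

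In both, failing to predict the more likely label at $z\in H$ adds at least $|p-q|\sigma(z)/2$ to the excess error. Hence each of the two classifiers fails at $t$ with probability at most $2\epsilon/(|p-q|\sigma(H))$. If neither fails and $p>q$, then $h_{p\sigma}(t)>g(t)>h_{q\sigma|_H}(t)$. For $p<q$ both inequalities are reversed. ∎

### 5.2 The whole walk

For a distribution $D$, train on $z\mapsto D(z\oplus a)/8$ to obtain $h$, and define

$$S_D(x)=h(x\oplus a).$$

This function can be built from $m$ draws from $D$: each positive position holds a masked draw with probability $1/4$, and $\star$ otherwise.

**Lemma 3.** *Let $0<\beta\le1$. For each $x$ in the support of $D$, fix $v(x)\in[D(x)/2,\,2D(x)]$. Draw $x$ from $D$ and put $v=v(x)$. Train on $v\mathbf 1_{Q_v}/8$, and let $R$ be the resulting score of $t=x\oplus a$. The probability that*

$$
|D(x)-v|\ge\beta D(x)\quad\text{and}\quad\mathrm{sgn}(S_D(x)-R)\ne\mathrm{sgn}(D(x)-v)
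$$

*is at most $4000\,d^2\epsilon/\beta$.*

*Proof.* Let $\gamma=\beta/(4d)$. We show that the case $v\ge(1+\beta)D(x)$ contributes at most half the bound. The case $v\le(1-\beta)D(x)$ is the same, with decreasing multipliers and scores.

At each vertex $(i,\ell)$ of the walk, train on

$$\frac{1+(i+\ell)\gamma}{8}\,\mu_{i,\ell}.$$

At $(0,0)$ use the training that defines $S_D$. Since $(i+\ell)\gamma\le\beta/2$, all these masses are below $1/2$. Append a final step to $v\mathbf 1_{Q_v}/8$. Call a step *bad* if the score of $t$ does not strictly increase. If no step is bad, then $S_D(x)<R$.

*Steps of the walk.* Fix a possible step, let $\mu_{i,\ell}$ be the smaller of its two unscaled measures, and condition on $x_{\le i}$ and $a_{>\ell}$. This determines whether the walk takes the step. By Proposition 1 it also determines both measures, and $t$ has distribution $\mu_{i,\ell}/|\mu_{i,\ell}|$, independently of the two trainings. So Lemma 2 applies with $|p-q|=\gamma/8$. If the step is taken, it is bad with conditional probability at most $32\epsilon/(\gamma|\mu_{i,\ell}|)$.

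Put $w_i=2^{\ell_{i-1}}\pi_i$. The smaller measures in the steps of phase $i$ have masses $w_i,w_i,2w_i,4w_i,\dots$, whose reciprocals sum to at most $3/w_i$. Summing over all possible steps gives

$$
\Pr[\text{some step of the walk is bad}]\le\frac{32\epsilon}{\gamma}\sum_{i=1}^d\mathbf E\Big[\frac3{w_i}\Big].\tag{1}
$$

Put $W_i=2^{\ell_i}\pi_i$. By the choice of $\ell_i$, either $W_i>1$ or $\ell_i=i$. Since $\mathbf E[1/\pi_i]\le2^i$,

$$\mathbf E[1/W_i]\le1+2^{-i}\,\mathbf E[1/\pi_i]\le2.$$

A prefix has at most two one-bit extensions, so $\mathbf E[\pi_{i-1}/\pi_i\mid x_{\le i-1}]\le2$. As $w_i=W_{i-1}\pi_i/\pi_{i-1}$, we get $\mathbf E[1/w_i]\le4$. Thus (1) is at most $1536\,d^2\epsilon/\beta$.

*The final step.* This step goes from $v'\mathbf 1_{Q_{D(x)}}/8$, where $v'\le(1+\beta/2)D(x)$, to $v\mathbf 1_{Q_v}/8$. The two subcubes are nested, and their dimensions differ by at most one. Condition on an $x$ with $v\ge(1+\beta)D(x)$, and on $a_{>\ell}$, where $\ell$ is the smaller dimension. Both measures are now fixed, and $t$ is uniform on the smaller subcube.

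Apply Lemma 2 with $\sigma$ the indicator of the larger subcube and $H$ cutting out the smaller one. Here $|p-q|\ge\beta D(x)/16$ and $\sigma(H)\ge2^{\ell_d-1}$. So the step is bad with conditional probability at most $128\epsilon/(\beta W_d)$, which has expectation at most $256\epsilon/\beta$.

The two contributions total less than $2000\,d^2\epsilon/\beta$. ∎

### 5.3 Comparing two distributions

Let $K=80000$. In the next lemma, the set on which $D$ exceeds $D'$ may be arbitrarily complicated.

**Lemma 4.** *Let $D$ and $D'$ be distributions with $D/3\le D'\le3D$ pointwise, and let $0<\beta\le1$. Build $S_D$ and $S_{D'}$ with the same mask, and independently draw $x$ from $D$. The probability that*

$$
|D(x)-D'(x)|\ge\beta D(x)\quad\text{and}\quad\mathrm{sgn}(S_D(x)-S_{D'}(x))\ne\mathrm{sgn}(D(x)-D'(x))
$$

*is at most $Kd^2\epsilon/\beta$.*

*Proof.* Let $v=(D(x)+D'(x))/2$, which is within a factor $2$ of both densities. The measure $v\mathbf 1_{Q_v}/8$ depends only on $v$ and $t$, so one score $R$ serves in Lemma 3 for both distributions.

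If $|D(x)-D'(x)|\ge\beta D(x)$, then $|D(x)-v|\ge\frac\beta2D(x)$ and $|D'(x)-v|\ge\frac\beta6D'(x)$. Apply Lemma 3 to $D$ with $\beta/2$ and to $D'$ with $\beta/6$. The second bound grows by a factor of at most $3$ when $x$ is drawn from $D$ instead of $D'$. The total is $(2+18)\cdot4000\,d^2\epsilon/\beta$. Outside these two events, $R$ lies strictly between $S_D(x)$ and $S_{D'}(x)$, in the required order. ∎

### 5.4 Proof of Theorem 1

We estimate $T$ one bit at a time. Let $N=\lceil6d/\alpha\rceil\le7d/\alpha$. Fix $i\le d$. Let $u$ be the first $i-1$ bits of a draw from $T$, and let $q(u)$ be the conditional probability that the next bit is $1$.

Define distributions $D,D_1,\dots,D_N$ on strings $(u,b,0^{d-i})$. In all of them $u$ is distributed as above.

- Under $D$, the bit $b$ is the true next bit with probability $1/2$ and a fair coin otherwise. Thus $\Pr[b=1\mid u]=1/4+q(u)/2$.
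- Under $D_j$, we have $\Pr[b=1\mid u]=1/4+j/(2N)$.

Each can be sampled using one draw from $T$, and $D/3\le D_j\le3D$. Build $S_D$ from the first $m$ draws from $T$, and every $S_{D_j}$ from the other $m$. With $x_u=(u,1,0^{d-i})$, set

$$\widehat q(u)=\frac1N\,\big|\{j:S_D(x_u)>S_{D_j}(x_u)\}\big|.$$

We have $D(x_u)-D_j(x_u)=T[u]\,(q(u)-j/N)/2$. When $|q(u)-j/N|\ge1/N$, this has absolute value at least $D(x_u)/(2N)$. Also, the distribution of $x_u$ is at most $4D$ pointwise. So for each $j$, Lemma 4 bounds by $8Kd^2N\epsilon$ the probability that $|q(u)-j/N|\ge1/N$ and the $j$th comparison disagrees with the sign of $q(u)-j/N$.

At most two indices have $|q(u)-j/N|<1/N$. The fraction of indices with $j/N<q(u)$ is within $1/N$ of $q(u)$. Therefore, if $\epsilon\le\alpha^2/(112Kd^4)$,

$$\mathbf E\,|\widehat q(u)-q(u)|\le\frac3N+8Kd^2N\epsilon\le\frac\alpha d.$$

Do this for every $i$, reusing the same draws, and let $\widehat T$ have the next-bit probabilities $\widehat q$. Couple $T$ and $\widehat T$ bit by bit. The probability that they first disagree at bit $i$ is at most $\mathbf E_u|\widehat q(u)-q(u)|$. Summing over $i$ gives $\mathbf E\,\Delta(T,\widehat T)\le\alpha$. There are $d(N+1)$ trainings, and evaluating or sampling $\widehat T$ takes $dN$ comparisons. ∎

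### 5.5 Proof of Theorem 2

Only part 2 remains. We combine Lemma 4 with the standard family of perturbed uniform distributions. Put $\beta=8Kd^2\epsilon$, which is at most $1/4$ for small enough $c$. For a uniformly random $f:\{0,1\}^{d-1}\to\{-1,1\}$, let

$$D_f(u,b)=2^{-d}\big(1+\beta(-1)^bf(u)\big).$$

Let $U$ be uniform on $\{0,1\}^d$. Then $|D_f-U|\ge\frac\beta2D_f$ everywhere. Draw $x=(u,b)$ from $D_f$. By Lemma 4, the sign of $S_{D_f}(x)-S_U(x)$ equals $(-1)^bf(u)$ except with probability at most $2Kd^2\epsilon/\beta=1/4$. So $f(u)$ can be guessed with error at most $1/4$ from $x$ and $m$ further draws from $D_f$.

Condition on $x$ and on all values of $f$ other than $f(u)$. Each value of $f(u)$ has conditional probability at least $(1-\beta)/2\ge3/8$. The two possible distributions of one draw have Kullback–Leibler divergence

$$2^{-d}\cdot2\beta\ln\frac{1+\beta}{1-\beta}\le8\beta^22^{-d}.$$

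By Pinsker's inequality, the two possible distributions of the $m$ draws are at total variation distance $\tau\le\sqrt{4m\beta^22^{-d}}$. Any guess errs with probability at least $\frac38(1-\tau)$. Hence $\tau\ge1/3$, and

$$m\ge\frac{2^d}{36\beta^2}=\Omega\Big(\frac{2^n}{n^4\epsilon^2}\Big).\qquad∎$$

### 5.6 Proof of Theorem 3

Section 4 showed that (b) implies (c), and (a) is a special case of (c). Assume (a), and let $T$ be $s$-tractable.

The proof of Theorem 1 uses the learner's guarantee only on the sources that arise in Lemma 2. Apart from its mass at $\star$, each class of such a source is a multiple of a subcube indicator, or of a measure $\mu_{i,\ell}$ built from $D$ or some $D_j$. The multipliers are fractions with $\mathrm{poly}(s,d,N)$ bits. The prefix probabilities of $D$ and $D_j$ are explicit linear combinations of at most two prefix probabilities of $T$.

Under $\mu_{i,\ell}$, a prefix $z_{\le k}$ that contradicts a fixed bit has mass zero. Any other prefix has mass

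$$
2^{\ell-k}\pi_i\ \ (k\le\ell),\qquad
\pi_i\ \ (\ell<k\le i),\qquad
D\big[x_{\le i},(z\oplus a)_{i+1},\dots,(z\oplus a)_k\big]\ \ (k>i).
$$

Hard-wiring $x$ and $a$ shows that all these sources are $\mathrm{poly}(s,d,N)$-tractable, with a bound that does not depend on the learner.

Pad the items with zeros to a large enough length $n'=\mathrm{poly}(s,d,N)$. The padded sources lie in $\mathcal J^*_{n'}$. So the learner from (a), applied to padded items, has every guarantee used in the proof of Theorem 1. That proof then gives (b).

Finally, suppose (b) holds, and let $f:\{0,1\}^k\to\{0,1\}$ have a polynomial-size circuit. The uniform distribution $T$ on the strings $(u,f(u))$ is tractable. Learn it, and predict $f(u)$ by the larger of $\widehat T(u,0)$ and $\widehat T(u,1)$. Each misclassified $u$ contributes at least $2^{-k}$ to $\|T-\widehat T\|_1$, so the error is at most $2\Delta(T,\widehat T)$. Thus circuits are learnable from uniform random examples. This is impossible if one-way functions exist, since they imply pseudorandom functions [8, 9]. ∎

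## 6 Generative Algorithms can Fail Badly without Noise

We now prove Theorem 4. As in [12], two easy parts of the domain carry shares of the key to a pseudorandom third part. We replace the XOR sharing used there by a bilinear one. The resistance of inner products to separate processing of their arguments goes back to Chor and Goldreich [2], and was used for storing secrets in [3].

Let $k=\lfloor(n-2)/5\rfloor$. For $r\in\{0,1\}^{4k}$ and $s\in\{0,1\}^{5k-1}$, indexed from zero, define $\Gamma(r,s)\in\{0,1\}^k$ by

$$\Gamma(r,s)_j=\sum_ir_is_{i+j}\bmod2.$$

**Lemma 5.** *Let $k\ge5$, and let $r$ and $s$ be independent and uniform. For any real functions $\phi,\psi$ and any $\kappa\in\{0,1\}^k$, the event $G=\{\phi(r)>\psi(s)\}$ satisfies*

$$\big|\Pr[G\mid\Gamma(r,s)=\kappa]-\Pr[G]\big|\le10k2^{-k}.$$

*Proof.* For $e\in\{0,1\}^k$, let $\chi_e(r,s)=(-1)^{e\cdot\Gamma(r,s)}=(-1)^{(e*r)\cdot s}$, where $*$ is multiplication of polynomials over $\mathbf F_2$. For $e\ne0$ the map $r\mapsto e*r$ is injective, so the rows of the matrix $\chi_e$ are orthogonal. By Cauchy–Schwarz, every rectangle $Y\times Z$ then satisfies

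$$|\mathbf E[\mathbf 1_{Y\times Z}\,\chi_e]|\le2^{-2k}\sqrt{\Pr[Y]\Pr[Z]}.$$

Together $\phi$ and $\psi$ take at most $2^{5k}$ values. Replace these values by their ranks, written with $5k$ bits. Split $G$ into $5k$ parts according to the first bit at which the two ranks differ. Each part is a union of rectangles, one for each common prefix, with disjoint row sets and disjoint column sets. A second use of Cauchy–Schwarz gives $|\mathbf E[\mathbf 1_G\chi_e]|\le5k2^{-2k}$ for $e\neq0$.

Since $2^k\mathbf 1[\Gamma=\kappa]=\sum_e(-1)^{e\cdot\kappa}\chi_e$, we obtain

$$\big|2^k\Pr[G,\ \Gamma=\kappa]-\Pr[G]\big|\le5k2^{-k}.$$

Taking $G$ to be the certain event gives $|2^k\Pr[\Gamma=\kappa]-1|\le5k2^{-k}$. The lemma follows by the triangle inequality. ∎

*Proof of Theorem 4.* One-way functions give a polynomial-time computable family $f_\kappa:\{0,1\}^k\to\{-1,1\}$, with $\kappa\in\{0,1\}^k$, that is pseudorandom [8, 9]. That is, no probabilistic polynomial-time oracle algorithm distinguishes a random member from a truly random function with non-negligible advantage.

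Put $\lambda=n^{-C}$. An item consists of a two-bit type and a string, padded with zeros to length $n$. For each $(r,s)$, the problem contains the source that produces

- the positive item $(1,r)$ with probability $\lambda/2$;
- the negative item $(2,s)$ with probability $\lambda/2$;
- otherwise an item $(3,u,b)$ with $(u,b)$ uniform in $\{0,1\}^{k+1}$, labeled $(-1)^bf_{\Gamma(r,s)}(u)$.

These sources are noise-free. They are tractable because, given the label and type 3, $u$ is uniform and $b$ is an efficiently computable function of $u$. With probability $1-\delta$, a discriminative learner sees both $r$ and $s$ among $O(n^C\log(2/\delta))$ examples, and it can then classify perfectly.

For the lower bound, choose $\kappa$ uniformly, and choose $(r,s)$ uniformly subject to $\Gamma(r,s)=\kappa$. Condition on $\kappa$, the learner's coins, the types of the training examples, the type-3 training examples, and a type-3 test example. The positive score of the test item is now a function of $r$ alone, and its negative score is a function of $s$ alone. Replace $r$ and $s$ by independent uniform strings, keeping the labels given by $f_\kappa$. By Lemma 5, applied to the scores or to their negatives, this changes the probability of a correct prediction by at most $10k2^{-k}$.

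The modified experiment runs in polynomial time with only oracle access to $f_\kappa$. With a truly random oracle, the prediction is correct with probability at most $1/2+m2^{-k}$. By pseudorandomness, the original expected error on type 3 is therefore at least $1/2-n^{-\omega(1)}$. The overall expected error is at least

$$(1-\lambda)\big(1/2-n^{-\omega(1)}\big)\ge1/2-n^{-C}$$

for large $n$, and some source attains at least this average. ∎
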